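# Dimension-free inference for risk heterogeneity under group imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk in an under-represented group is often modelled by adding a linear term $\alpha^\top x$ to a flexible baseline fitted on a large majority group. Available confidence intervals for a coordinate of $\alpha$ need sparsity, or a dimension $d$ at most proportional to the minority sample size $n$. We show that neither is needed when the baseline is nonlinear. Suppose the majority data determine the baseline accurately, and also the minority covariate distribution up to an unknown log-linear tilt. Let $M$ be the covariance matrix of the baseline's gradient and $J=\operatorname{tr}(M)I-M$. We estimate any contrast $e^\top\alpha$ with error of order $\{e^\top(I+nJ)^{-1}e\}^{1/2}$, in any dimension, for dense $\alpha$ and an unknown monotone link. For Gaussian covariates, this is the minimax rate for every regular baseline and every contrast. If the baseline is nonlinear in at least two directions, the rate is $n^{-1/2}$ and we construct asymptotically exact confidence intervals. If the baseline is affine and $d\ge n^2$, the minimax error is at least of order $n^{-1/6}$, even when the link is known to be logistic.

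## 1 Introduction

Clinical databases often record many covariates on very few members of a minority group. In the intensive care data analysed by Xu, Maity and Dubin (2026), 67 predictors are available for 37,043 Caucasian patients and for 522 Asian patients, 49 of whom died. To compare such groups, those authors adopt the linear adjustment model of Maity et al. (2024),

$$\operatorname{logit}P(Y=1\mid X,\text{minority})=\xi(X)+\alpha^\top X, \tag{1}$$

where $\xi$ is the possibly nonlinear log-odds function of the majority. They obtain intervals for a coordinate of $\alpha$ from a Neyman orthogonal score (Chernozhukov et al., 2018; see also Gao and Hastie, 2021).

Their method, like other methods applicable to (1), treats $\xi$ as a nuisance. The remaining coordinates of $\alpha$ must then be learned from the minority sample, which limits the dimension. Debiasing methods need sparsity of smaller order than $\sqrt n/\log d$ (van de Geer et al., 2014; Cai, Guo and Ma, 2023). Without sparsity, the jackknife reaches $d\approx n^{2/3}$ (Lin et al., 2024), and methods for Gaussian covariates reach $d$ proportional to $n$ (Sur and Candès, 2019; Chen, Liu and Mukherjee, 2024). This leaves a basic question: can enough majority data make the required minority sample size independent of the number of covariates?

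Knowing the covariate distribution would suffice in a linear model. Model (1) has a further obstacle. Coefficients that cannot be estimated act as noise inside the link, and attenuate the coefficient of interest by an unknown factor. That factor depends on the signal strength, which is not estimable at rate $n^{-1/2}$ when $d\gg n$, even in linear regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

We remove this obstacle by using the baseline as a source of information. It enters (1) with coefficient one, and no choice of $\alpha$ can cancel its nonlinear part. Its nonlinear part therefore fixes the scale.

Several ingredients have precedents. Fixing the scale through a regressor with a known coefficient is the special regressor idea of Lewbel (2000). Integrating by parts against the covariate density gives index coefficients up to scale (Stoker, 1986; Härdle and Stoker, 1989; Yang, Balasubramanian and Liu, 2017). Level sets of an index are used in fixed dimension by Ichimura (1993) and Ahn et al. (2018). Learning the covariate distribution from outside data is the premise of Candès et al. (2018). In our setting there is no special regressor: the baseline is a function of the same covariates, and its nonlinearity may be spread thinly over all of them. To our knowledge, the moment equations below and their dimension-free analysis are new.

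Our contributions are: (i) an estimator whose error depends on the geometry of the baseline and not on $d$; (ii) root-$n$ confidence intervals without sparsity or a known link; (iii) a root-$n$ estimator for binary covariates such as diagnoses; and (iv) lower bounds showing that the rate is exact and that nonlinearity is necessary.

Section 2 presents the method and its guarantees, Section 3 gives the lower bounds, and Section 4 discusses limitations. Proofs are in Appendix B.

## 2 Methodology

### 2.1 Problem setup

We observe $2n$ independent minority subjects $(X,Y)$ with $Y\in[0,1]$. Write $X=(W,D)$, where $W\in\mathbb R^d$ is continuous, $d\ge2$, and $D$ collects any other covariates. All derivatives are with respect to $W$, and all expectations refer to the minority. We consider the working model

$$E(Y\mid X)\approx g(\eta),\qquad \eta=\xi(X)+\alpha^\top W+h(D). \tag{2}$$

The vector $\alpha$, the nondecreasing function $g$ and the function $h$ are unknown. Model (1) is the case of logistic $g$ and linear $h$.

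The majority sample supplies the following objects, which we treat as fixed:

- the fitted baseline $\xi$;
- the mean $\gamma$ and covariance $M$ of $\nabla\xi(X)$ in the majority;
- an estimate $s$ of the covariate score $-\nabla\log q_1(w\mid D)$, where $q_1$ is the majority density.

Let $e^{-V(w,D)}$ be the minority density of $W$ given $D$, and let $s_0=\nabla V$. The errors of these inputs are

$$\delta_1=\|E(Y\mid X)-g(\eta)\|_{L^2},\qquad \delta_2^2=\operatorname{tr}\operatorname{Cov}\{s(X)-s_0(X)\},\qquad \delta=\delta_1+\delta_2 .$$

A tilt of the covariate density by $\exp\{\mu^\top w+h'(D)\}$ changes the score by a constant. It therefore adds nothing to $\delta_2$, even if $\mu$ is unknown and dense.

For a positive semidefinite matrix $\Sigma$, put $\mathcal J(\Sigma)=\operatorname{tr}(\Sigma)I-\Sigma$. For vectors, put $v\wedge f=vf^\top-fv^\top$. Then

$$\|v\wedge f\|_F^2=2f^\top\mathcal J(vv^\top)f, \tag{3}$$

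so the linear map $\mathcal J$ preserves the semidefinite order. Define

$$G=\nabla\xi-\gamma,\qquad J=\mathcal J(M),\qquad J_n=J+I/n,\qquad \nu^2=\lambda_{\min}(J)=\operatorname{tr}M-\lambda_{\max}(M).$$

Thus $\nu>0$ exactly when the gradient of the baseline varies in at least two directions. The standard basis is $e_1,\dots,e_d$, and $\sigma$ is the logistic function.

### 2.2 A link-free score

Form $n$ independent units $Z=(X,Y,X')$ by pairing each of $n$ subjects with the covariates $X'$ of a different one of the other $n$. Let $P_n$ denote the average over units. For a vector field $F$, define

$$\psi(Z;F)=Y\big[F(X)^\top\{s(X)-s(X')\}-\operatorname{div}F(X)\big].$$

Subtracting $s(X')$ removes the tilt. When $\delta=0$, integration by parts gives $E\psi(Z;F)=E\{g'(\eta)F^\top\nabla\eta\}$.

We choose fields tangent to the level sets of a candidate index. For vectors $f,a$ and a field $v$, let $F_{f,v,a}=(v\wedge f)(\nabla\xi+a)$. Since $v\wedge f$ is antisymmetric and $\nabla\eta=\nabla\xi+\alpha$,

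$$m(f,v,a):=E\{g'(\eta)F_{f,v,a}^\top\nabla\eta\}=E\{g'(\eta)\nabla\eta^\top(v\wedge f)\}(a-\alpha). \tag{4}$$

These moments are affine in $a$ and vanish at $\alpha$, whatever $g$ and $h$ are. To see that they identify $\alpha$, let

$$\bar G=\frac{E\{g'(\eta)G\}}{Eg'(\eta)},\qquad \Sigma=E\{g'(\eta)(G-\bar G)(G-\bar G)^\top\}.$$

Because $\nabla\eta-G$ is constant, $E\{g'(\eta)(G-\bar G)\nabla\eta^\top\}=\Sigma$. Hence

$$m(f,G-\bar G,a)=f^\top\mathcal J(\Sigma)(a-\alpha). \tag{5}$$

The matrix $\mathcal J(\Sigma)$ is a multiple of the identity minus a matrix of bounded trace. Solving for one contrast thus involves the other coordinates only through a quadratic form of bounded trace. This is why $d$ will not appear in the error.

Fix a nonzero positive semidefinite matrix $\Gamma$ describing the loss; $\Gamma=ee^\top$ targets the contrast $e^\top\alpha$. For $k=1,\dots,d$, set

$$f_k=\frac{\Gamma^{1/2}e_k}{\sqrt{\operatorname{tr}(\Gamma J_n)}},\qquad f_{d+k}=\frac{M^{1/2}e_k}{\sqrt{\operatorname{tr}(MJ_n)}},\qquad v_0=G,\qquad v_k=M^{1/2}e_k,$$

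with $0/0=0$. With $B$ the constant in the assumptions below, our estimator is

$$\hat\alpha_\Gamma\in\arg\min_{\|a\|\le5B}\ \sum_{i=1}^{2d}\sum_{k=0}^d\{P_n\psi(Z;F_{f_i,v_k,a})\}^2. \tag{6}$$

This is a least squares problem over a ball, solvable in polynomial time.

### 2.3 Statistical inference

Fix $B\ge1$ and $b>0$. Constants $c,C>0$ depend only on the constants in the assumptions, and never on $n$ or $d$.

**Assumption 1.** $V$ is twice continuously differentiable in $w\in\mathbb R^d$, and $\|\nabla^2V\|_{\rm op}\le B$.

Gaussianity, independence and log-concavity are not required.

**Assumption 2.** The fitted baseline is twice continuously differentiable, and $\|\nabla\xi\|$, $\|\gamma\|$ and $\|\nabla^2\xi\|_{\rm op}$ are at most $B$. Moreover:

(a) $\operatorname{Cov}(G)\succeq M/B$ and $E(GG^\top)\preceq BM$;

(b) $\mathcal J(E\{(\nabla^2\xi)^2\})\preceq BJ$, and, for every $f$,
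$$\{E\|(G-EG)\wedge f\|_F^4\}^{1/2}\le B\,E\|(G-EG)\wedge f\|_F^2 .$$

Part (a) limits the covariate shift and is trivial without shift. Part (b) holds automatically, with a larger $B$, if $\nu$ is bounded below and $\|\nabla^2\xi\|_F$ is bounded. For $W\sim N(0,I)$, both $\cos w_1+\cos w_2$ and $d^{-1/2}\sum_k\cos w_k$ satisfy the assumption with $\nu$ bounded below.

**Assumption 3.** $\|\alpha\|\le5B$. The function $g:\mathbb R\to[0,1]$ is continuously differentiable with $0\le g'\le B$, and $P\{g'(\eta)<b\}\le(4B)^{-2}$.

For the logistic link, the last condition holds for some $b$ whenever $E\eta^2$ is bounded.

**Theorem 1.** *Under Assumptions 1–3, for all $n$, $d$ and $\Gamma$,*

$$E\|\Gamma^{1/2}(\hat\alpha_\Gamma-\alpha)\|\le C(1+\sqrt n\,\delta)\,\big[\operatorname{tr}\{\Gamma(I+nJ)^{-1}\}\big]^{1/2}.$$

*In particular, if $\nu>0$, every unit contrast is estimated with error at most $C(n^{-1/2}+\delta)/\nu$.*

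If the baseline is nonlinear along a single direction, the theorem still gives this order of accuracy for contrasts orthogonal to that direction. Corollary 1 in Appendix A treats all coordinates simultaneously.

**Confidence interval.** Fix a unit vector $e$ and take three independent folds of $n$ units each. Construct $f_i,v_k$ with $\Gamma=ee^\top$. For an array $\tau=(\tau_{ik})$, define

$$\Omega_\tau=\sum_{i,k}\tau_{ik}\,v_k\wedge f_i,\qquad Q(Z;\tau)=\big(\psi(Z;\Omega_\tau e_l)\big)_{l=1}^d .$$

1. On fold 1, let $\hat\tau$ minimize $\|P_nQ(Z;\tau)-e\|^2+\|\tau\|^2/n$.
2. On fold 2, compute $Q_j=Q(Z_j;\hat\tau)$ and $\hat r=e-n^{-1}\sum_jQ_j$.
3. On fold 3, compute $\tilde\alpha$ from (6) with $\tilde\Gamma=n\hat r\hat r^\top+n^{-1}\sum_jQ_jQ_j^\top$.
4. On fold 2, let $\bar\psi$ and $\hat\varsigma^2$ be the sample mean and variance of $\psi(Z_j;\Omega_{\hat\tau}(\nabla\xi+\tilde\alpha))$. Return $\hat\theta=e^\top\tilde\alpha-\bar\psi$.

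Step 1 estimates a representer, as in Bennett et al. (2022). The usual debiasing argument does not apply, because $\tilde\alpha$ need not be consistent in Euclidean norm. Step 3 makes it accurate in the directions that matter.

**Theorem 2.** *Consider any sequence of models, with arbitrary dimensions $d=d_n$, that satisfies Assumptions 1–3. Suppose that $\nu^2\ge1/B$, $\|\nabla^2\xi\|_F\le B$, $\sqrt n\,\delta\to0$, and*

$$E\{g'(\eta)^2(e^\top W)^2/\operatorname{Var}(Y\mid X)\}\le B. \tag{7}$$

*Then $\hat\varsigma=O_p(1)$ and $\sqrt n(\hat\theta-e^\top\alpha)/\hat\varsigma\to N(0,1)$ in distribution.*

Hence $\hat\theta\pm1.96\,\hat\varsigma/\sqrt n$ has asymptotic coverage $0.95$ and length $O_p(n^{-1/2})$. Condition (7) bounds the Fisher information and serves only to keep the variance away from zero.

**Remark 1 (Majority sample size).** The dimension matters only through $\delta$. For example, let $W$ be Gaussian in both groups with a common well-conditioned covariance. Inverting the sample covariance of $N$ majority subjects gives $\delta_2^2=O_p(d^2/N)$. If also $\delta_1^2=O_p(k/N)$, as is typical of a $k$-parameter baseline, then $\sqrt n\,\delta\to0$ in probability once $N\gg n(d^2+k)$.

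### 2.4 Binary covariates

Let $D=(A,D')$ with $A\in\{0,1\}$ and $h(D)=\beta A+h_1(D')$, where $|\beta|\le B$. Theorem 1 estimates the coefficient of $W_1$, which can then serve as a special regressor for $\beta$ in the sense of Lewbel (2000).

Let $R$ denote all covariates other than $(A,W_1)$, and let $q(a,w\mid R)$ be the majority density of $(A,W_1)$ given $R$. Put

$$\zeta=\xi(A,W_1,R)-\xi(0,0,R)+\alpha_1W_1 .$$

Assumption 4 in Appendix A requires $\zeta$ to cover a wide enough range as $W_1$ runs over an interval $[-K,K]$.

Let $\hat\zeta$ be $\zeta$ with $\alpha_1$ replaced by its estimate from (6) with $\Gamma=e_1e_1^\top$. Let $\hat\mu_1=-P_n\partial_w\log q(A,W_1\mid R)$. Fix a smooth probability density $\varphi$ supported on $[-1,1]$, and define

$$\omega_t=\frac{\varphi(\hat\zeta+tA)\,\partial_w\hat\zeta\;e^{-\hat\mu_1W_1}\,1\{|W_1|\le K\}}{q(A,W_1\mid R)},\qquad
\hat\Delta(t)=\frac{P_nA\omega_tY}{P_nA\omega_t}-\frac{P_n(1-A)\omega_tY}{P_n(1-A)\omega_t}.$$

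Let $\hat\beta$ minimize $|\hat\Delta(t)|$ over $|t|\le B$.

**Theorem 3.** *Under Assumptions 1–4, if $\nu^2\ge1/B$, then $\hat\beta-\beta=O_p(n^{-1/2}+\delta)$ uniformly in $d$.*

## 3 Optimality

In this section $Y$ is binary, $W\sim N(0,I)$ in both groups, $h$ is a constant, and $\delta=0$. The baseline is any fixed function satisfying Assumption 2. The infima are over all estimators, which may use $\xi$ and the covariate distribution.

**Theorem 4.** *If $b\le b_0(B)$, then for every unit vector $e$,*

$$\inf_{\hat\theta}\ \sup_{(\alpha,h,g)}E|\hat\theta-e^\top\alpha|\ \asymp\ \{e^\top(I+nJ)^{-1}e\}^{1/2},$$

*where the supremum is over Assumption 3 and the implied constants depend only on $B$ and $b$.*

Nonlinearity is needed even when the link is known.

**Theorem 5.** *Let $g=\sigma$ and $h=-E\xi(X)$ be known. If $d\ge C_0n$ for an absolute constant $C_0$, and $\operatorname{tr}M\le1$, then for every unit vector $e$,*

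$$\inf_{\hat\theta}\sup_{\|\alpha\|\le5B}E|\hat\theta-e^\top\alpha|\ \ge\ c\,n^{-1/2}\min\{d/n,\ n,\ 1/\operatorname{tr}M\}^{1/3}.$$

For an affine baseline, root-$n$ estimation is therefore impossible when $d/n\to\infty$, and the error is at least of order $n^{-1/6}$ when $d\ge n^2$. Adding $\cos w_1+\cos w_2$ to the same baseline restores the rate $n^{-1/2}$ in every dimension.

## 4 Discussion

A nonlinear majority baseline transfers the scale of the risk index to the minority model. Together with the majority covariate distribution, this makes the minority sample size needed for one coefficient independent of the number of covariates. For an unknown link and Gaussian covariates, the matrix $J$ determines the attainable accuracy up to constants.

The price is paid in majority data and in the assumption on covariate shift. The error $\delta$ enters at first order, so the results concern severe imbalance. We do not claim that any particular data set is in this regime, and we report no numerical experiments. A tree-based baseline must be smoothed, with the smoothing error counted in $\delta_1$.

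Three questions remain open: the optimal asymptotic variance, the smallest sufficient majority sample, and the exact rate under a known link when $\nu$ is small.

## Appendix A. Extra assumption and corollary

**Assumption 4.** The link is logistic, and there is a constant $K$ for which the following hold.

1. The minority density of $(A,W_1)$ given $R$ is proportional to $q(a,w\mid R)e^{\mu_0a+\mu_1w}$, with $q$ known and $\mu_0,\mu_1\in[-B,B]$ unknown. Both densities lie in $[1/K,K]$ for $|w|\le K$.
2. For both values of $A$, $\zeta\le-B-2$ at $W_1=-K$ and $\zeta\ge B+2$ at $W_1=K$.
3. The function $\rho(R)=\eta-\zeta-\beta A$ satisfies $E|\rho(R)|\le K$.

**Corollary 1.** *Under Assumptions 1–3, with $\nu>0$ and $n\ge\lceil16\log d\rceil$, there is an estimator $\check\alpha$ such that, with probability at least $1-1/d$,*

$$\max_j|\check\alpha_j-\alpha_j|\le C\{\sqrt{(\log d)/n}+\delta\}/\nu .$$

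*Proof.* Split the units into $\lceil16\log d\rceil$ groups of equal size, discarding any remainder. For each $j$, apply (6) with $\Gamma=e_je_j^\top$ in each group and take the median. By Theorem 1 and Markov's inequality, each group meets the bound with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $d^{-2}$. Sum over $j$. ∎

## Appendix B. Proofs

### B.1 Two lemmas

All fields below are continuously differentiable in $w$, bounded, and have bounded Jacobian $\nabla F$. Write

$$\mathcal SF=F^\top s_0-\operatorname{div}F,\qquad \|F\|_H^2=E\|F\|^2+E\|\nabla F\|_F^2 .$$

The first lemma collects standard facts. Part (a) uses a change of variables in the manner of Ramer (1974).

**Lemma 1.** *Under Assumption 1:*

*(a) if $\sup\|F\|+\sup\|\nabla F\|_F\le1$, then $E\exp(\pm\mathcal SF/2)\le C$;*

*(b) $E(\phi\,\mathcal SF)=E(F^\top\nabla\phi)$ for bounded $C^1$ functions $\phi$ with bounded gradient;*

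*(c) $E(\mathcal SF)^2\le B\|F\|_H^2$.*

*Proof.* Condition on $D$. For $|t|\le1/2$, the map $w\mapsto w+tF$ is a diffeomorphism. Taylor's theorem and the power series of $\log\det$ give

$$V(w+tF)\le V+tF^\top s_0+Bt^2/2,\qquad \log\det(I+t\nabla F)\ge t\operatorname{div}F-t^2 .$$

Therefore

$$1=\int e^{-V(w+tF)}\det(I+t\nabla F)\,dw\ge e^{-t^2(B/2+1)}E(e^{-t\mathcal SF}\mid D),$$

which proves (a). Constant fields show that $s_0$ has all moments, so (b) follows by integration by parts with a cutoff.

For smooth compactly supported $F$, direct differentiation gives

$$F^\top\nabla(\mathcal SF)=\mathcal S\{(\nabla F)F\}+\operatorname{tr}\{(\nabla F)^2\}+F^\top(\nabla^2V)F .$$

Taking expectations and using (b) proves (c). Mollification and cutoff extend it to general $F$. ∎

Let $\Delta_s=s-s_0-E(s-s_0)$, so that $E\|\Delta_s\|^2=\delta_2^2$. Then

$$\psi(Z;F)=\psi_0(Z;F)+YF(X)^\top\{\Delta_s(X)-\Delta_s(X')\}, \tag{8}$$

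where $\psi_0(Z;F)=Y\{\mathcal SF(X)-F(X)^\top s_0(X')\}$.

**Lemma 2.** *For any finite family $\mathcal F$ of fields,*

$$E\Big[\sum_{F\in\mathcal F}\big(P_n\psi(Z;F)-E\{g'(\eta)F^\top\nabla\eta\}\big)^2\Big]^{1/2}\le C(n^{-1/2}+\delta)\Big(\sum_{F\in\mathcal F}\|F\|_H^2\Big)^{1/2}.$$

*Proof.* Lemma 1 with constant fields gives $Es_0=0$ and $E(s_0s_0^\top)\preceq BI$. Hence $E\psi_0^2\le C\|F\|_H^2$. Parts (b) and (c) also give

$$|E\psi_0-E\{g'(\eta)F^\top\nabla\eta\}|\le C\delta_1\|F\|_H .$$

Summing variances and squared biases handles $\psi_0$.

As a vector indexed by $\mathcal F$, the last term of (8) has norm at most

$$\Big(\sum_F\|F(X)\|^2\Big)^{1/2}\big(\|\Delta_s(X)\|+\|\Delta_s(X')\|\big).$$

Its expectation is at most $2\delta_2(\sum_F\|F\|_H^2)^{1/2}$ by Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 1

If $M=0$, the claim follows from $\|\hat\alpha_\Gamma-\alpha\|\le10B$. Assume $M\ne0$.

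*Step 1: the weighted covariance.* We claim that

$$\Sigma\preceq CM,\qquad \bar G=M^{1/2}z\ \text{ with }\|z\|\le C,\qquad \mathcal J(\Sigma)\succeq cJ. \tag{9}$$

Assumptions 2(a) and 3 give $E\{g'(\eta)GG^\top\}\preceq B^2M$ and $Eg'(\eta)\ge b/2$. This proves the first claim. Cauchy–Schwarz then gives $(x^\top\bar G)^2\le Cx^\top Mx$ for all $x$, which is the second.

For the third, let $U=\|(G-\bar G)\wedge f\|_F$. Write $G-\bar G$ as $G-EG$ plus a constant and use Assumption 2(b). This gives $(EU^4)^{1/2}\le(B+1)EU^2$. By Cauchy–Schwarz, the event $\{g'(\eta)<b\}$ contributes at most half of $EU^2$. So, by (3),

$$2f^\top\mathcal J(\Sigma)f=E\{g'(\eta)U^2\}\ge\tfrac b2EU^2\ge b\,f^\top\mathcal J(\operatorname{Cov}G)f\ge\tfrac bBf^\top Jf .$$

This proves (9). Taking traces gives $\operatorname{tr}\Sigma\ge c\operatorname{tr}M$.

*Step 2: the sampling error.* Let $\Omega_{ik}=v_k\wedge f_i$, and let $\mathcal F$ consist of all the fields $\Omega_{ik}\nabla\xi$ and $\Omega_{ik}e_l$. By the product rule, the bounds on $\nabla\xi$ and $\nabla^2\xi$, and (3),

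$$\begin{aligned}
\sum_{F\in\mathcal F}\|F\|_H^2&\le C\sum_{i,k}E\Big(\|\Omega_{ik}\|_F^2+\sum_l\|\partial_l\Omega_{ik}\|_F^2\Big)\\
&=2C\sum_if_i^\top\mathcal J\big(EGG^\top+M+E(\nabla^2\xi)^2\big)f_i .
\end{aligned}$$

By construction, $\sum_if_i^\top J_nf_i=2$. Assumption 2 therefore bounds the last display by a constant.

Let $\mathcal E$ be $n^{-1/2}$ plus the random norm in Lemma 2 for this family. Then $E\mathcal E\le C(n^{-1/2}+\delta)$.

The moments in (6) are affine in $a$. Uniformly over $\|a\|\le5B$, their array is thus within Euclidean distance $C\mathcal E$ of the array $m(f_i,v_k,a)$. The latter vanishes at $\alpha$. Comparing the criterion at $\hat\alpha_\Gamma$ and at $\alpha$ gives

$$\sum_{i,k}m(f_i,v_k,\hat\alpha_\Gamma)^2\le C\mathcal E^2 .$$

*Step 3: inversion.* Put $r=\hat\alpha_\Gamma-\alpha$. By (5), (9) and linearity in $v$,

$$f_i^\top\mathcal J(\Sigma)r=m(f_i,v_0,\hat\alpha_\Gamma)-\sum_{k\ge1}z_k\,m(f_i,v_k,\hat\alpha_\Gamma).$$

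Let $t=\operatorname{tr}\Sigma+1/n$, $H=tI-\Sigma$ and $y=Hr=\mathcal J(\Sigma)r+r/n$. Since $\|r\|\le10B$ and $\sum_i\|f_i\|^2\le2n$, we obtain $\sum_i(f_i^\top y)^2\le C\mathcal E^2$. That is,

$$y^\top\Gamma y\le C\mathcal E^2\operatorname{tr}(\Gamma J_n),\qquad y^\top My\le C\mathcal E^2\operatorname{tr}(MJ_n). \tag{10}$$

Let $\lambda=\lambda_{\min}(J_n)=\nu^2+1/n$. In terms of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M$,

$$\operatorname{tr}(MJ)=\sum_k\lambda_k(\operatorname{tr}M-\lambda_k)\le2\nu^2\operatorname{tr}M .$$

Hence $\operatorname{tr}(MJ_n)\le Ct\lambda$. Step 1 also gives $H\succeq cJ_n$ and $J_n\preceq CtI$, and so $J_n\preceq Ct^2J_n^{-1}$.

Now use the identity $r=(y+H^{-1}\Sigma y)/t$. By (10), the first term satisfies

$$\|\Gamma^{1/2}y\|/t\le C\mathcal E\{\operatorname{tr}(\Gamma J_n^{-1})\}^{1/2}.$$

For the second term,

$$\begin{aligned}
\|\Gamma^{1/2}H^{-1}\Sigma y\|/t
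&\le t^{-1}\|\Gamma^{1/2}H^{-1/2}\|_F\,\|H^{-1/2}\|_{\rm op}\,\|\Sigma^{1/2}\|_{\rm op}\,\|\Sigma^{1/2}y\|\\
&\le Ct^{-1}\{\operatorname{tr}(\Gamma J_n^{-1})\}^{1/2}\,\lambda^{-1/2}\,t^{1/2}\,\mathcal E\,(t\lambda)^{1/2}\\
&=C\mathcal E\{\operatorname{tr}(\Gamma J_n^{-1})\}^{1/2}.
\end{aligned}$$

Take expectations and use $J_n^{-1}=n(I+nJ)^{-1}$. ∎

### B.3 Proof of Theorem 2

*The representer.* Define the linear map $Q^\circ$ by $(Q^\circ\tau)_l=E\{g'(\eta)\nabla\eta^\top\Omega_\tau e_l\}$. By Step 2 above, the map $\tau\mapsto P_nQ(Z;\tau)$ on any fold is within $O_p(n^{-1/2})$ of $Q^\circ$ in Frobenius norm.

Let $f^*=\mathcal J(\Sigma)^{-1}e$. Then $\|f^*\|\le C$ and $f^*=(e+\Sigma f^*)/\operatorname{tr}\Sigma$. By (9), $\Sigma f^*=M^{1/2}u$ with $\|u\|\le C$. Thus $f^*$ is a combination of the $f_i$ whose coefficient vector has bounded norm, and $G-\bar G$ is such a combination of the $v_k$.

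It follows that $(G-\bar G)\wedge f^*=\Omega_{\tau^*}$ for some $\|\tau^*\|\le C$, and (5) gives $Q^\circ\tau^*=e$. Comparing the criterion of step 1 at $\hat\tau$ and at $\tau^*$ yields

$$\|\hat\tau\|=O_p(1),\qquad \|Q^\circ\hat\tau-e\|=O_p(n^{-1/2}),\qquad \|\hat r\|=O_p(n^{-1/2}).$$

Since $\nu^2\ge1/B$, we have $\sum_i\|f_i\|^2\le C$. Hence, pointwise,

$$\|\Omega_\tau\|_F^2+\sum_l\|\partial_l\Omega_\tau\|_F^2\le C\|\tau\|^2. \tag{11}$$

By (8) and Lemma 1(c), $E(\|Q_j\|^2\mid\hat\tau)\le C\|\hat\tau\|^2$. Thus $\operatorname{tr}\tilde\Gamma=O_p(1)$. Applying Theorem 1 conditionally on folds 1 and 2 gives

$$n\{\hat r^\top(\tilde\alpha-\alpha)\}^2+n^{-1}\sum_j\{Q_j^\top(\tilde\alpha-\alpha)\}^2=O_p(1/n). \tag{12}$$

*Linearization.* Let $F=\Omega_{\hat\tau}\nabla\eta$. Exactly,

$$\hat\theta-e^\top\alpha=-P_n\psi(Z;F)+\hat r^\top(\tilde\alpha-\alpha),$$

where $P_n$ refers to fold 2. By (12), the last term is $O_p(1/n)$, and $\hat\varsigma$ is within $o_p(1)$ of the sample standard deviation of $\psi(Z_j;F)$.

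Condition on $\hat\tau$ in a bounded set. By (11), $F$ and $\|\nabla F\|_F$ are uniformly bounded. Then (8) gives $\|\psi-\psi_0\|_{L^2}=O(\delta)$, and Lemma 1(a) gives $E\psi_0^4=O(1)$. Since $F^\top\nabla\eta=0$, we also have $E\psi_0=O(\delta)$.

*The variance is bounded below.* Apply Lemma 1(b) to $\phi=\chi_1(\eta)\chi_2(e^\top W)$, with $\chi_1,\chi_2$ smooth and bounded. The term containing $\chi_1'$ vanishes because $F^\top\nabla\eta=0$. Let $\chi_1\to g'$, and then let $\chi_2$ tend to the identity. Dominated convergence and (7) give

$$E\{g'(\eta)(e^\top W)\,\mathcal SF\}=E\{g'(\eta)e^\top F\}=-e^\top Q^\circ\hat\tau .$$

By Cauchy–Schwarz and (7),

$$\operatorname{Var}\psi_0\ge E\{\operatorname{Var}(Y\mid X)(\mathcal SF)^2\}\ge(e^\top Q^\circ\hat\tau)^2/B ,$$

and the right side tends to $1/B$ in probability.

Conditionally on $\hat\tau$, the Berry–Esseen theorem now applies to $P_n\psi_0$, and Chebyshev's inequality shows that the sample variance is consistent. Since $\sqrt n\,\delta\to0$, the theorem follows. ∎

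### B.4 Proof of Theorem 3

We may assume $\delta\to0$, since $\hat\beta$ is bounded. The first coordinate of $s_0$ equals $-\partial_w\log q-\mu_1$. It has mean zero and variance at most $B$, so $\hat\mu_1-\mu_1=O_p(n^{-1/2})$. Theorem 1 gives $\hat\alpha_1-\alpha_1=O_p(n^{-1/2}+\delta)$.

Let $\omega_t^\circ$ be the weight computed with the true $(\alpha_1,\mu_1)$. On bounded sets, the weights are bounded and Lipschitz in $(t,\alpha_1,\mu_1)$, uniformly in the data. A bounded Lipschitz family indexed by $t\in[-B,B]$ has empirical error $O_p(n^{-1/2})$ uniformly in $t$. Hence each of the four averages in $\hat\Delta(t)$ is uniformly within $O_p(n^{-1/2}+\delta)$ of its population version, with $\omega_t^\circ$ in place of $\omega_t$ and $\sigma(\eta)$ in place of $Y$.

Write the minority conditional density as $\pi(R)\,q\,e^{\mu_0a+\mu_1w}$, where $K^{-2}\le\pi\le K^2$. Substitute $x=\zeta+ta$. By Assumption 4, this variable traverses the support of $\varphi$ as $w$ runs over $[-K,K]$. The fundamental theorem of calculus gives

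$$E[1\{A=a\}\omega_t^\circ\sigma(\eta)\mid R]=\pi(R)e^{\mu_0a}\int\varphi(x)\,\sigma\{x+\rho(R)+(\beta-t)a\}\,dx .$$

Likewise, $E[1\{A=a\}\omega_t^\circ\mid R]=\pi(R)e^{\mu_0a}$. The population version of $\hat\Delta(t)$ is therefore

$$\frac1{E\pi(R)}\,E\Big[\pi(R)\int\varphi(x)\{\sigma(x+\rho+\beta-t)-\sigma(x+\rho)\}\,dx\Big].$$

This vanishes at $t=\beta$. Since $|\rho|\le2K$ with probability at least $1/2$, its absolute value is at least $c|t-\beta|$. Comparing $|\hat\Delta|$ at $\hat\beta$ and at $\beta$ finishes the proof. ∎

### B.5 Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, set $h=-E\xi$ and $\xi_c=\xi-E\xi-\gamma^\top W$, so that $\nabla\xi_c=G$.

Fix a unit vector $u$ and write $T=u^\top W$. Decompose $\xi_c=\xi_u(T)+\rho$, where $\xi_u(T)=E(\xi_c\mid T)$. Then $|\xi_u'|\le2B$. The Gaussian Poincaré inequality, applied conditionally on $T$, gives

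$$E\rho^2\le E\|G-(u^\top G)u\|^2=u^\top Ju .$$

Let $\phi(t)=\xi_u(t)+3Bt$, so that $\phi'\ge B$. Set $\kappa=(1+nu^\top Ju)^{-1/2}$ and $\Psi=\phi\circ(\phi+\kappa\,\mathrm{id})^{-1}$. Then $\max(1/2,1-\kappa)\le\Psi'\le1$. Compare the two models

$$(\alpha,g)=(3Bu-\gamma,\ \sigma)\qquad\text{and}\qquad(\alpha,g)=(3Bu-\gamma+\kappa u,\ \sigma\circ\Psi).$$

Their log odds are $\phi(T)+\rho$ and $\Psi\{\phi(T)+\kappa T+\rho\}$, which differ by at most $\kappa|\rho|$. Both log odds have bounded second moments, so both models satisfy Assumption 3 when $b\le b_0(B)$.

The Kullback–Leibler divergence between Bernoulli laws with log odds $x$ and $x'$ is at most $(x-x')^2/8$. For $2n$ subjects, the divergence is thus at most $n\kappa^2u^\top Ju/4\le1/4$. Le Cam's two-point bound gives a risk of at least

$$c\,\kappa|e^\top u|=c\,|e^\top u|\,\{u^\top(I+nJ)u\}^{-1/2}.$$

Maximizing over $u$ gives $c\{e^\top(I+nJ)^{-1}e\}^{1/2}$. ∎

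### B.6 Proof of Theorem 5

By rotation, take $e=e_1$. Let $\xi_c$ be as in B.5, so that $E\xi_c^2\le\operatorname{tr}M$. Put

$$\Lambda=\min\{d/n,\ n,\ 1/\operatorname{tr}M\},\qquad \beta_0=\Lambda^{-1/6},\qquad \kappa=c_0(\Lambda/n)^{1/2},$$

where $c_0$ is a small constant.

*Smoothed links.* For $v\in[3/4,2]$ and $\varepsilon\sim N(0,1)$, define

$$L_v(x)=\operatorname{logit}E\sigma(x+\sqrt v\,\varepsilon),\qquad a_v=L_v'(0)=4E\sigma'(\sqrt v\,\varepsilon),\qquad \tilde L_v(x)=L_v(x/a_v).$$

Since $x\sigma''(x)<0$ for $x\ne0$, we have $\partial_va_v\le-c$. The inequality $|\sigma''|\le\sigma'=\sigma(1-\sigma)$ and Jensen's inequality give $0\le L_v'\le1$ and $|\partial_vL_v|\le1/2$. Also, $\tilde L_v$ is smooth and odd, with $\tilde L_v'(0)=1$. Hence

$$|\partial_v\tilde L_v(x)|\le C\min(|x|,|x|^3). \tag{13}$$

Let $\epsilon=C_1\sqrt{n/d}$, with $C_1$ chosen below and $C_0$ large enough that $\epsilon\le1/4$. Set

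$$v_0=1-\epsilon,\qquad v_1=v_0+\kappa,\qquad \varrho=a_{v_0}/a_{v_1},\qquad \varsigma_1^2=v_1+\varrho^2\epsilon .$$

Then $\varrho-1\asymp\kappa$ and $|\varsigma_1^2-\varrho^2|\le C\kappa$. Writing both links through $\tilde L$ and using (13), for all $x,y$,

$$|L_{v_1}(x+\varrho y)-L_{v_0}(x+y)|\le C\kappa(|x|+|y|^3). \tag{14}$$

*Two priors.* Let $U\sim N(0,I_{d-1}/(d-1))$. Under prior 0, take $\alpha+\gamma=(\beta_0,U)$. Under prior 1, take $\alpha+\gamma=(\varrho\beta_0,\varsigma_1U)$. Each prior gives probability at least $0.99$ to $\{\|\alpha\|\le5B\}$.

Let $\mathsf K$ be the Gram matrix of the last $d-1$ covariates of the $2n$ subjects, divided by $d-1$. Then $E\|\mathsf K-I\|_F^2\le Cn^2/d$. By the Gaussian singular value bound of Davidson and Szarek (2001), $\|\mathsf K-I\|_{\rm op}\le\epsilon$ with probability at least $0.99$ for a suitable $C_1$. Condition on covariates in this event.

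Under prior 0, the contribution of $U$ to the vector of log odds is $N(0,\mathsf K)$. Write it as the sum of independent vectors with laws $N(0,v_0I)$ and $N(0,\mathsf K-v_0I)$. Call the second vector $\chi$, and put $y_i=\beta_0W_{i1}+\chi_i$. Given $\chi$, the outcomes are independent with log odds $L_{v_0}\{\xi_c(W_i)+y_i\}$.

*An intermediate law.* Keep $\chi$, but use the log odds $L_{v_1}\{\xi_c(W_i)+\varrho y_i\}$. Each $\chi_i$ has conditional variance at most $2\epsilon$. By (14), the divergence from the law under prior 0, averaged over the covariates, is at most

$$Cn\kappa^2(\operatorname{tr}M+\beta_0^6+\epsilon^3)\le Cc_0^2 .$$

The intermediate law and the law under prior 1 both arise by applying the logistic link to a Gaussian vector with mean $\xi_c(W_i)+\varrho\beta_0W_{i1}$. The two covariance matrices are

$$\varsigma_1^2I+\varrho^2(\mathsf K-I)\qquad\text{and}\qquad\varsigma_1^2I+\varsigma_1^2(\mathsf K-I).$$

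Both have spectrum in $[1/2,2]$. Their divergence, averaged over the covariates, is therefore at most

$$C\kappa^2E\|\mathsf K-I\|_F^2\le C\kappa^2n^2/d\le Cc_0^2 .$$

By Pinsker's inequality, for small $c_0$ the two mixtures are within total variation $1/2$, even after the priors are restricted to the ball. The value of $\alpha_1$ is constant under each prior, and the two values differ by

$$(\varrho-1)\beta_0\ge c\,n^{-1/2}\Lambda^{1/3}.$$

Le Cam's bound completes the proof. ∎
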